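# A short consistency proof for change-point estimation in frequency domain

Claude

*Autonomous unpublished manuscript*

**Summary**

Terdik, Fotopoulos and Jandhyala (2016) estimate a change-point, the squared jump in the mean and the pooled variance by a least squares fit to the periodogram. This article gives a short, self-contained proof of their consistency theorem on the whole unbounded parameter space. The proof uses the law of large numbers, Parseval's identity and the subadditivity of $|\sin x|$. Two moments suffice instead of four, the identifiability condition is dropped, and serial dependence is allowed. The companion theorem on asymptotic normality is false as stated, so no proof of it can be given. A corrected version is proved, in which all three estimates converge at rate $\sqrt T$.

## 1. Introduction

A shift in the mean of a series of length $T$ contributes a term of order $T/k^2$ to the $k$th periodogram ordinate. This concentration at low frequencies is well known from work on trends and spurious long memory; see Künsch (1986), Perron and Qu (2010) and McCloskey and Perron (2013). Terdik, Fotopoulos and Jandhyala (2016), hereafter TFJ, use it for estimation, by fitting the expected periodogram to the observed one. Related regressions in the time domain, which estimate the variance and the squared jumps from lagged differences, were studied by Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2021).

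The central result of TFJ, their Theorem 3.1, is the consistency of the least squares estimate. I know of no proof other than theirs. It starts from the asymptotic theory of tapered Fourier transforms, finds the covariances of the periodogram from cumulants up to order four, and then applies Chebyshev's inequality in the manner of Wu (1981). That argument also leaves two points open. It treats one competing parameter value at a time, whereas consistency needs a uniform bound. It also treats the regression errors as having constant variance, which fails at the lowest frequencies.

The proof below needs no variance or covariance of the periodogram. One deterministic inequality, valid for every parameter value, shows that the fitted curve approaches the true one. The first two fitted ordinates then determine the jump and the change-point, and the sum of the ordinates determines the variance. The model, the estimator and the linear equation for the variance are those of TFJ. The first step is the usual basic inequality for least squares (see, e.g., van de Geer, 2000), and averaging a subadditive inequality, as in Lemma 2.1, is a familiar device. The limit law is obtained by the classical linearization of the normal equations (Jennrich, 1969).

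Section 2 states the model and proves two lemmas. Section 3 proves consistency and then the corrected limit law. Section 4 uses Gaussian data to refute Theorem 3.2 of TFJ. The consistency proof consists of Section 2 and the proof of Theorem 3.1, and uses nothing that follows them.

## 2. Problem formulation and two basic lemmas

Let $X^{(B)}$ and $X^{(A)}$ be real sequences with means $\mu_B\ne\mu_A$ and finite variances $\sigma_B^2,\sigma_A^2$. Fix $\lambda_0\in(0,1/2)$, and put $\tau=\lfloor\lambda_0T\rfloor$ and $\lambda_T=\tau/T$. One observes $X_t=X_t^{(B)}$ for $0\le t<\tau$ and $X_t=X^{(A)}_t$ for $\tau\le t<T$. Two sets of assumptions are used.

**(S)** Each sequence is weakly stationary, and the autocovariances $\gamma_B(j),\gamma_A(j)$ tend to zero as $j\to\infty$.

**(I)** Each sequence is i.i.d., and the two are independent.

TFJ derive their regression model under (I) with four moments. Condition (S) is weaker. By the Riemann–Lebesgue lemma it covers all stationary sequences with a spectral density, and hence their whole class $\mathscr G$. Write

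$$\Delta=\mu_B-\mu_A,\qquad m_0=\Delta^2,\qquad s_0=\lambda_0\sigma_B^2+(1-\lambda_0)\sigma_A^2,$$

$$\varepsilon_t=X_t-E[X_t],\qquad v_T=T^{-1}\sum_{t=0}^{T-1}\varepsilon_t^2.$$

The parameter $\theta=(s,m,\lambda)$, denoted $(\sigma^2,\mu^2,\lambda)$ by TFJ, ranges over $\Theta=[0,\infty)^2\times(0,1/2)$. Its true value is $\theta_0=(s_0,m_0,\lambda_0)$. For $1\le k\le n=\lfloor T/2\rfloor$, set

$$y_k=\Big|\frac1T\sum_{t=0}^{T-1}X_te^{2\pi ikt/T}\Big|^2,\qquad p_k(\lambda)=\frac{\sin^2(\pi k\lambda)}{T^2\sin^2(\pi k/T)},\qquad f_k(\theta)=\frac sT+m\,p_k(\lambda).$$

Thus $y$ is the periodogram divided by $T$. A least squares estimate $\hat\theta=(\hat s,\hat m,\hat\lambda)$ is any statistic that minimizes

$$S_T(\theta)=\|y-f(\theta)\|^2$$

over $\Theta$ whenever the minimum is attained. The norm is Euclidean, and $T^2S_T$ is the criterion (3.2) of TFJ.

Since $\sin(\pi k/T)\ge2k/T$, we have $p_k(\lambda)\le1/(4k^2)$. In particular,

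$$\|f(\theta_0)\|\le\sum_{k=1}^nf_k(\theta_0)\le s_0+m_0.\tag{2.1}$$

For fixed $k$, $p_k(\lambda)\to h_k(\lambda):=\sin^2(\pi k\lambda)/(\pi k)^2$ uniformly in $\lambda$. Dominated convergence and Parseval's identity for the indicator of $[0,\lambda]$ give

$$2\sum_{k=1}^np_k(\lambda)\to2\sum_{k=1}^\infty h_k(\lambda)=\lambda(1-\lambda)\qquad\text{uniformly in }\lambda.\tag{2.2}$$

The first lemma takes the place of compactness of $\Theta$.

**Lemma 2.1.** *For all $\theta\in\Theta$ and $1\le k\le n$, we have $0\le f_k(\theta)\le4\|f(\theta)\|/\sqrt k$.*

**Proof.** Let $0<j<k$. We have $|\sin(a+b)|\le|\sin a|+|\sin b|$, and the denominator of $p_k$ increases with $k$. Hence $f_k\le2(f_j+f_{k-j})$, and so $f_k^2\le8(f_j^2+f_{k-j}^2)$. Summing over $j$ and adding $f_k^2$ gives $kf_k^2\le16\|f\|^2$. □

The second lemma contains all that is needed about the periodogram. Let $u=y-f(\theta_0)$.

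**Lemma 2.2.** *Under (S):*

1. $2\sum_{k=1}^ny_k=v_T+m_0\lambda_0(1-\lambda_0)+o_P(1)$.
2. $\rho_T:=\sum_{k=1}^n|u_k|/\sqrt k=o_P(1)$.

**Proof.** For any complex constants with $|b_t|\le1$, splitting the sum at $\tau$ gives

$$E\Big|\frac1T\sum_{t}b_t\varepsilon_t\Big|^2\le\frac2T\sum_{|j|<T}\big(|\gamma_B(j)|+|\gamma_A(j)|\big)\to0.\tag{2.3}$$

For $1\le k\le n$, the Fourier transform of a constant vanishes. Therefore

$$y_k=|a_k+z_k|^2,\qquad a_k=\frac\Delta T\sum_{t<\tau}e^{2\pi ikt/T},\qquad z_k=\frac1T\sum_t\varepsilon_te^{2\pi ikt/T},\tag{2.4}$$

and summing the geometric series gives $|a_k|^2=m_0p_k(\lambda_T)$. By (2.3), $y_n=o_P(1)$, and $u_k=o_P(1)$ for each fixed $k$.

By Parseval's identity, $2\sum_ky_k$ is the sample variance, plus $y_n$ if $T$ is even. With $\bar\varepsilon=T^{-1}\sum_t\varepsilon_t$, this reads

$$2\sum_{k=1}^ny_k=v_T+m_0\lambda_T(1-\lambda_T)+\frac{2\Delta}T\sum_t(1_{\{t<\tau\}}-\lambda_T)\varepsilon_t-\bar\varepsilon^{\,2}+y_n1_{\{T\text{ even}\}}.\tag{2.5}$$

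Part 1 follows from (2.3).

Since $E[v_T]$ is bounded, part 1 and (2.1) give $\sum_k|u_k|=O_P(1)$. For each fixed $K$,

$$\rho_T\le\sum_{k\le K}|u_k|+K^{-1/2}\sum_{k=1}^n|u_k|.$$

Part 2 follows on letting $T\to\infty$ and then $K\to\infty$. □

## 3. Parameter estimation: consistency and limit distribution

**Theorem 3.1.** *Assume (S). With probability tending to one, $S_T$ attains its minimum on $\Theta$. Every least squares estimate satisfies*

$$\hat\lambda\to\lambda_0,\qquad\hat m\to m_0,\qquad\hat s-v_T\to0\qquad\text{in probability}.$$

*Hence $\hat\theta$ is consistent if and only if $v_T\to s_0$ in probability. In particular, it is consistent under (I).*

**Proof.** Let $L_T=\{\theta\in\Theta:S_T(\theta)\le S_T(\theta_0)\}$. This set contains $\theta_0$ and every minimizer. All limits below are in probability and uniform over $\theta\in L_T$.

Put $D=\|f(\theta)-f(\theta_0)\|$. Expanding the inequality $S_T(\theta)\le S_T(\theta_0)$ and applying Lemma 2.1 at both $\theta$ and $\theta_0$, we obtain

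$$D^2\le2\langle u,f(\theta)-f(\theta_0)\rangle\le8\rho_T\big(\|f(\theta)\|+\|f(\theta_0)\|\big)\le8\rho_T\big(D+2\|f(\theta_0)\|\big).$$

By Lemma 2.2 and (2.1), $D\to0$. Lemma 2.1 then also gives $s/T\le f_n(\theta)\le4\|f(\theta)\|/\sqrt n\to0$. The first two coordinates of $f(\theta)-f(\theta_0)$ therefore yield

$$m\sin^2(\pi\lambda)\to m_0\sin^2(\pi\lambda_0)>0,\qquad m\sin^2(2\pi\lambda)\to m_0\sin^2(2\pi\lambda_0).$$

Taking the ratio, $\cos^2(\pi\lambda)\to\cos^2(\pi\lambda_0)$. Hence $\lambda\to\lambda_0$, and then $m\to m_0$.

For each sample, $s$ is bounded on $L_T$. With probability tending to one, $(m,\lambda)$ stays in a fixed compact subset of $(0,\infty)\times(0,1/2)$ throughout $L_T$. Then $L_T$ is compact, and the minimum is attained.

Finally, $S_T$ is quadratic in $s$, so

$$\hat s=\max(s^*,0),\qquad s^*=\frac Tn\sum_{k=1}^n\big(y_k-\hat m\,p_k(\hat\lambda)\big).\tag{3.1}$$

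Lemma 2.2 and (2.2) give $s^*=v_T+o_P(1)$. As $v_T\ge0$, the same holds for $\hat s$. Under (I), $v_T\to s_0$ by the law of large numbers. □

***Remarks.***

1. Theorem 3.1 of TFJ assumes fourth moments and the condition
$$(s_0-s)+m_0\lambda_0(1-\lambda_0)-m\lambda(1-\lambda)\ne0.\tag{3.2}$$
Neither is needed. In particular, the $t_3$ errors in their simulations are now covered.

2. The condition $v_T\to s_0$ also holds when both sequences are strictly stationary and ergodic. Stationarity alone does not imply it, as one sees by multiplying i.i.d. errors by a common random scale.

3. Suppose the minimum is taken over a subset $\Theta'\subseteq\Theta$ containing $\theta_0$. A minimizer still lies in $L_T$, so $\hat m$ and $\hat\lambda$ are consistent. If $\Theta'$ is a product set or a neighborhood of $\theta_0$, then $(s_0,\hat m,\hat\lambda)\in\Theta'$ with probability tending to one. On this event $|\hat s-s^*|\le|s_0-s^*|$, so $\hat s$ is consistent when $v_T\to s_0$. Section 4 shows that some such restriction on $\Theta'$ is necessary, even under (3.2).

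To state the limit law, let $F$ and $G$ be the odd functions of period one given on $[0,1/2]$ by

$$F(x)=\frac{6x(\lambda_0-x)_+}{\lambda_0^3},\qquad G(x)=\min\Big\{\frac x{\lambda_0},\frac{1-2x}{1-2\lambda_0}\Big\}.$$

For $0\le x<1$, define

$$\begin{aligned}
\phi_m(x)&=\Delta\{F(x)+F(\lambda_0-x)\},\\
\phi_\lambda(x)&=\Delta^{-1}\{G(x)+G(\lambda_0-x)\}-\lambda_0\phi_m(x)/(2m_0),\\
\phi_s(x)&=2\Delta(1_{\{x<\lambda_0\}}-\lambda_0)-\lambda_0(1-\lambda_0)\phi_m(x)-m_0(1-2\lambda_0)\phi_\lambda(x).
\end{aligned}$$

Let $\eta_x$ have the law of $X_0^{(B)}-\mu_B$ if $x<\lambda_0$, and that of $X_0^{(A)}-\mu_A$ otherwise.

**Theorem 3.2.** *Assume (I), with positive variances and finite fourth moments. Then $\sqrt T(\hat\theta-\theta_0)\to N(0,\Gamma)$ in distribution, where*

$$\Gamma=\int_0^1\operatorname{Var}\begin{pmatrix}\eta_x^2+\phi_s(x)\eta_x\\ \phi_m(x)\eta_x\\ \phi_\lambda(x)\eta_x\end{pmatrix}dx.$$

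**Proof.** Regard $n$-vectors as elements of $\ell^2$ by appending zeros, and let a dot denote $\partial/\partial\lambda$. Write $\beta=(m,\lambda)'$ and $\beta_T=(m_0,\lambda_T)'$. The Jacobian of $\beta\mapsto m\,p(\lambda)$ is $J_T(\beta)=(p(\lambda),m\dot p(\lambda))$. Put $J=(h,m_0\dot h)$, with $h$ and $\dot h$ evaluated at $\lambda_0$.

We have $p_k\le1/(4k^2)$ and $|\dot p_k|\le\pi/(4k)$. By dominated convergence, the columns of $J_T(\beta)$ converge in $\ell^2$ to those of $J$ as $T\to\infty$ and $\beta\to(m_0,\lambda_0)'$. Theorem 3.1 thus shows that

$$\hat J=J_T(\hat\beta)\qquad\text{and}\qquad\bar J=\int_0^1J_T\big(\beta_T+x(\hat\beta-\beta_T)\big)\,dx$$

both converge to $J$ in probability.

With $a_k,z_k$ as in (2.4), put $c_k=2\operatorname{Re}(\bar a_kz_k)$ and $q_k=|z_k|^2-\hat s/T$ for $k\le n$. With probability tending to one, $\hat\theta$ is interior, and the normal equations for $\beta$ read

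$$\hat J'\bar J(\hat\beta-\beta_T)=\hat J'c+\hat J'q.$$

Under (I), $E|z_k|^2=E[v_T]/T$ for every $k$. Hence $E\|c\|^2=O(1/T)$. Also $\sum_k|q_k|/k=O_P(T^{-1}\log T)$, so $\hat J'q$ is at most of this order. It follows that

$$\{J'J+o_P(1)\}(\hat\beta-\beta_T)=J'c+o_P(T^{-1/2}).$$

Since $\lambda_T-\lambda_0=O(1/T)$, Lemma A.2 in the Appendix gives

$$\begin{pmatrix}\hat m-m_0\\ \hat\lambda-\lambda_0\end{pmatrix}=\frac1T\sum_t\begin{pmatrix}\phi_m(t/T)\\ \phi_\lambda(t/T)\end{pmatrix}\varepsilon_t+o_P(T^{-1/2}).\tag{3.3}$$

For $\hat s$, we need the size of the error in (2.2). When $\lambda$ is a multiple of $1/T$, the error is at most $T^{-2}$, by (2.5) applied to a noiseless unit step. Since $\sum_k|\dot p_k|=O(\log T)$, it is $O(T^{-1}\log T)$ uniformly in $\lambda$. Moreover, $\bar\varepsilon^{\,2}$ and $y_n$ are $O_P(1/T)$. Thus (3.1) and (2.5) give

$$\hat s=v_T+\frac{2\Delta}T\sum_t(1_{\{t/T<\lambda_0\}}-\lambda_0)\varepsilon_t-\big\{\hat m\hat\lambda(1-\hat\lambda)-m_0\lambda_0(1-\lambda_0)\big\}+o_P(T^{-1/2}).$$

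Expand the term in braces using (3.3), and note that $E[v_T]=s_0+O(1/T)$. This yields

$$\hat s-s_0=\frac1T\sum_t\big\{\varepsilon_t^2-E[\varepsilon_t^2]+\phi_s(t/T)\varepsilon_t\big\}+o_P(T^{-1/2}).\tag{3.4}$$

The summands in (3.3) and (3.4) are centered and independent over $t$. The weights are bounded, and the errors follow two fixed laws with finite fourth moments, so Lindeberg's condition holds. The averaged covariance matrices converge to $\Gamma$ as Riemann sums, and the central limit theorem applies. □

## 4. Example: Gaussian data

Let (I) hold with Gaussian sequences of positive variance, so that all moments exist. Theorem 3.2 of TFJ asserts that

$$\big(\sqrt T(\hat s-s_0),\ T(\hat m-m_0),\ T(\hat\lambda-\lambda_0)\big)$$

has a normal limit whose first coordinate has variance $2s_0^2$. For $x=\lambda_0w$ with $0\le w<1$, the weights above reduce to

$$\phi_m=\frac{12\Delta}{\lambda_0}w(1-w),\qquad\phi_\lambda=\frac{1-6w(1-w)}\Delta,\qquad\phi_s=\Delta\{1-6w(1-w)\}.$$

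Integrate their squares over $[0,\lambda_0]$ only, and use $\int_0^1\operatorname{Var}(\eta_x^2)\,dx\ge2s_0^2$ and $E[\eta_x^3]=0$. This gives

$$\Gamma_{11}\ge2s_0^2+\frac{m_0\lambda_0\sigma_B^2}5,\qquad\Gamma_{22}\ge\frac{24m_0\sigma_B^2}{5\lambda_0},\qquad\Gamma_{33}\ge\frac{\lambda_0\sigma_B^2}{5m_0}.$$

The assertion therefore fails in every coordinate. The first variance exceeds $2s_0^2$, while $T|\hat m-m_0|$ and $T|\hat\lambda-\lambda_0|$ tend to infinity in probability.

The reason is that Theorem 2.2 of TFJ describes frequencies with a nonzero limit, whereas the information about $(m,\lambda)$ lies at $2\pi k/T$ with $k$ bounded. For example, their regression error at $k=1$ is $Tu_1=Tc_1+O_P(1)$, which is of order $\sqrt T$ by Lemma A.1.

The same data justify the restriction in Remark 3. Consider the compact set

$$\Theta'=\{\theta_0\}\cup\{(s_0+1,m,\lambda_0):m_0\le m\le m_0+1\},$$

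on which (3.2) holds for every $\theta\ne\theta_0$. Let $\theta_1=(s_0+1,m_0+T^{-1/2},\lambda_0)$. Then

$$T\{S_T(\theta_1)-S_T(\theta_0)\}=\tfrac12+\|h\|^2-2\sum_ku_k-2\sqrt T\langle p(\lambda_0),u\rangle+o(1).$$

Here $\sum_ku_k=o_P(1)$ by Lemma 2.2 and (2.2). By (2.4), $\sqrt T\langle p(\lambda_0),u\rangle=\sqrt T\langle h,c\rangle+o_P(1)$, which has a nondegenerate normal limit by Lemma A.1. So $S_T(\theta_1)<S_T(\theta_0)$ with positive limiting probability. On that event every minimizer over $\Theta'$ has $\hat s=s_0+1$.

## Appendix

The two lemmas below compute the weights in (3.3). The assumptions and notation are those of Theorem 3.2 and its proof, and we write $\lambda$ for $\lambda_0$. For real $b\in\ell^2$, define the periodic functions

$$K_b(x)=2\sum_{k\ge1}b_k\cos(2\pi kx),\qquad\psi_b(x)=\Delta\int_{x-\lambda}^xK_b(w)\,dw,$$

where the series converges in $L^2$. By Parseval's identity, $\langle b,d\rangle=\int_0^{1/2}K_bK_d$.

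**Lemma A.1.** *For fixed $b$,*

$$\langle b,c\rangle=T^{-1}\sum_t\psi_b(t/T)\varepsilon_t+o_P(T^{-1/2}).$$

*The continuous function $\psi_b$ is not identically zero if $b_1\neq0$.*

**Proof.** The formula is exact when $\psi_b$ is replaced by $\psi_{b,T}(x)=2\operatorname{Re}\sum_{k\le n}b_k\bar a_ke^{2\pi ikx}$. We have $|a_k|\le|\Delta|/(2k)$, $\sum_k|b_k|/k<\infty$ and $a_k\to\alpha_k:=\Delta\int_0^\lambda e^{2\pi ikw}dw$. Hence $\psi_{b,T}$ converges uniformly to

$$2\operatorname{Re}\sum_{k\ge1}b_k\bar\alpha_ke^{2\pi ikx}=\psi_b(x).$$

The remainder thus has mean zero and variance $o(1/T)$. The last assertion holds because $\alpha_1\ne0$. □

**Lemma A.2.** *The matrix $J'J$ is invertible, and $(J'J)^{-1}J'c$ equals the right side of (3.3).*

**Proof.** Let $r=h-\lambda\dot h/2$. The cosine series of a triangle and of an indicator give, for $|x|\le1/2$,

$$K_h=(\lambda-|x|)_+-\lambda^2,\qquad K_{\dot h}=1_{\{|x|<\lambda\}}-2\lambda,\qquad K_r=(\lambda/2-|x|)1_{\{|x|<\lambda\}}.$$

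Hence

$$\langle r,\dot h\rangle=0,\qquad\|r\|^2=\lambda^3/12,\qquad\|\dot h\|^2=\lambda(1-2\lambda),$$

so $J$ has rank two. For $\delta=(J'J)^{-1}J'c$, the vector

$$J\delta=\delta_1r+(m_0\delta_2+\lambda\delta_1/2)\dot h$$

is the orthogonal projection of $c$ on the span of $r$ and $\dot h$. Therefore

$$\delta_1=\frac{\langle r,c\rangle}{\|r\|^2},\qquad m_0\delta_2+\frac{\lambda\delta_1}2=\frac{\langle\dot h,c\rangle}{\|\dot h\|^2}.$$

The functions $F$ and $G$ are the odd primitives of $K_r/\|r\|^2$ and $K_{\dot h}/\|\dot h\|^2$. Lemma A.1 now gives the weights $\phi_m$ and $\phi_\lambda$. □
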